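# A Short Proof of the Spectral Condition for μP under Width–Depth Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang, Zhang and Li showed that maximal update parameterization (μP) for deep linear residual networks can be expressed as a condition on the operator norms of weights and updates. Their derivation estimates the feature update order by order, and its lower bounds assume alignment and coherent accumulation. We give a shorter proof that treats all block depths $k\ge2$ at once, with one further estimate for $k=1$. It rests on the fact that the residual stream is well conditioned, from which their optimizer-independent result follows in a few lines. A telescoping identity and the independence of the readout then remove both assumptions for gradient and sign updates, at any constant base learning rate. This covers the momentum-free forms of SGD, Muon and Adam.

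## 1 Introduction

Hyperparameters tuned on a small network are useful for a large one when the two learn features at the same scale. μP [2] arranges this as width grows, and Yang, Simon and Bernstein [3] recast it as a condition on spectral norms. When depth grows as well, the main proposals multiply each of the $L$ residual branches by $L^{-1/2}$ [4, 5] or by $L^{-1}$ [6]. Zheng et al. [1] placed both within one spectral condition, indexed by the number $k$ of matrices in a branch.

However, the argument for this condition is longer than its statement suggests. It first obtains a provisional initial condition by treating the branches as approximately independent. It then estimates each order of the feature update, using the desired bound on that update self-consistently, and finally revises the initial condition. The lower bounds are assumed to match the upper bounds. Other spectral derivations [7, 8] also assume that nothing cancels, while the limit theorems of [11, 12] require constructing the limiting dynamics.

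We start from the final condition and verify it directly. Our contributions are as follows.

First, we prove the result of [1] under its own hypotheses, for every optimizer and every fixed $k$. For $k\ge2$, one product inequality replaces the provisional condition, the approximate independence, the self-consistency step and the separate estimates by order. Probability enters only at the input layer.

Second, we prove the μP principle with no alignment or coherence hypothesis when the updates follow the gradient or its sign. We use an exact identity with one term per matrix, and show that almost all terms have a component along one common direction.

Finally, the same argument shows that the alignment assumed in [1] fails for the second-order term at the first step of these optimizers. For them, the unconditional proof therefore closes a gap.

Several ingredients have precedents. Depth-independent upper bounds for $1/L$ branches appear in [9]. Pairing the feature update with the backward pass is due to Chizat and Netrapalli [10], for infinitesimal steps. Zhang and Hayou [11] use our telescoping identity in the case $k=1$. Appendix A gives a fuller comparison.

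## 2 Preliminaries

### 2.1 Notation and Properties

**Scaling notation.** For a family of nonnegative random variables, $X_j=\mathcal O(t_j)$ means that for each $\rho>0$ there is a constant $C$ such that, eventually, $X_j\le Ct_j$ for all $j$ with probability at least $1-\rho$. We define $\Omega$ and $\Theta$ likewise. Uniformity in the index is what permits summation over layers, both here and in [1]. The positive constants $c,C$ do not depend on width, depth or layer, and may change between lines.

**Norms.** On $\mathbb R^m$ we use $\langle y,z\rangle=y^\top z/m$. The associated RMS norm and operator norm are written $\|\cdot\|$, and the adjoint is $A^*$. Euclidean norms carry the subscript 2. The map $u\otimes v:z\mapsto\langle v,z\rangle u$ has norm $\|u\|\|v\|$.

**Gaussian matrices.** For an $m\times r$ standard Gaussian matrix $A$, with probability at least $1-2e^{-t^2/2}$, every Euclidean unit vector $z$ satisfies
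$$\sqrt m-\sqrt r-t\le\|Az\|_2\le\sqrt m+\sqrt r+t$$
[16, Corollary 5.35]. Suppose $m=\Theta(n)$ and $r=\mathcal O(n)$, and let $F$ be a subspace of bounded dimension that is independent of $A$. Applying the bound with $t=\sqrt m/2$ to $A$ and to its restriction to $F$ gives
$$\|Az\|\ge c\|A\|\|z\|\quad\text{for all }z\in F,\tag{G}$$
except with probability $\mathcal O(e^{-cn})$. Rescaling $A$ does not affect (G).

### 2.2 The μP Principle

Let $h_1,\dots,h_L$ be the hidden features. A prime marks a quantity after one update, and $\Delta y=y'-y$.

**Principle 2.1** ([1, 2]).

- **(P1)** $\|h_l\|=\Theta(1)$ and $\|\Delta h_l\|=\Theta(1)$ for $l\in[L]$.
- **(P2)** Every hidden update contributes as much to $\Delta h_L$ as (P1) allows.

As in [1], the quantitative meaning of (P2) is that the contributions have size $\Theta(1/L)$ each and $\Theta(1)$ in total.

## 3 Spectral Condition under Width–Depth Scaling

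### 3.1 Problem Setup

Fix $k\ge1$ and an input $x\in\mathbb R^{d_0}$ with $\|x\|=\Theta(1)$. The network is
$$h_0=\alpha_0W_0x,\qquad h_l=(I+B_l)h_{l-1},\qquad h_{L+1}=\alpha_{L+1}W_{L+1}h_L\in\mathbb R^d,$$
where $B_l=\alpha_lW_l^{(k)}\cdots W_l^{(1)}$ for $l\in[L]$ and all multipliers are positive. The residual stream has width $n$, the inner widths are $\Theta(n)$, and $d_0,d$ are fixed. We let $n,L\to\infty$.

The initial matrices are independent, each with i.i.d. centered Gaussian entries. The loss $\mathcal L$ is a differentiable function of $h_{L+1}$. We call $W_{L+1}$ the *readout* and all other initial matrices the *body*.

For $S\subseteq[k]$, form $B_{l,S}$ from $B_l$ by replacing $W_l^{(i)}$ with $\Delta W_l^{(i)}$ for every $i\in S$. Then $B_l'=\sum_SB_{l,S}$, and
$$\|B_{l,S}\|\le p_{l,S}:=\alpha_l\prod_{i\in S}\|\Delta W_l^{(i)}\|\prod_{i\notin S}\|W_l^{(i)}\|.$$

We measure contributions in two ways.

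- The *direct terms* of [1] are $\epsilon_{l,S}=B_{l,S}h'_{l-1}$ for $S\ne\emptyset$.
- The *exact contribution* $\delta_V$ of a body matrix $V$ is defined by switching the matrices to their updated values one at a time, from input to output. It is the change in $h_L$ when $V$ is switched. Thus $\Delta h_L=\sum_V\delta_V$.

### 3.2 Spectral Scaling Condition

The following combines Conditions 3.1, B.1 and B.2 of [1].

**Condition 3.1.**

- **Initial condition.** $\alpha_0\|W_0\|$ and $\alpha_{L+1}\|W_{L+1}\|$ are $\Theta(1)$. For $l\in[L]$, $p_{l,\emptyset}=\Theta(1/L)$ if $k\ge2$, and $p_{l,\emptyset}=\mathcal O(L^{-1/2})$ if $k=1$.
- **Update condition.** $\alpha_0\|\Delta W_0\|$ and $\alpha_{L+1}\|\Delta W_{L+1}\|$ are $\Theta(1)$. For $l\in[L]$ and $S\ne\emptyset$, $p_{l,S}=\Theta(1/L)$.

Norms alone cannot bound $\Delta h_l$ from below. For example, take $k=2$ and $d_0\ge2$. The updates $\Delta W_l^{(i)}=-2W_l^{(i)}$, together with $\Delta W_0x=0$, are compatible with the condition and leave every hidden feature unchanged.

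Some information about directions is therefore needed. In [1] it comes from taking the submultiplicative and triangle inequalities to be tight (Section 3.3 and Assumption F.1 there). We record only the instances we use.

**Assumption 3.1.** For $l\in[L]$ and $S\neq\emptyset$:

- **Alignment.** $\|\Delta h_0\|=\Omega(\alpha_0\|\Delta W_0\|)$, $\ \|\epsilon_{l,S}\|=\Omega(p_{l,S}\|h_{l-1}\|)$, and $\|\Delta W_{L+1}h_L'\|=\Omega(\|\Delta W_{L+1}\|\|h_L\|)$.
- **Coherence.** $\|\Delta h_l\|=\Omega(\|\Delta h_0\|)$, $\ \|\sum_l\epsilon_{l,S}\|=\Omega(\sum_l\|\epsilon_{l,S}\|)$, and $\|\Delta h_{L+1}\|=\Omega(\alpha_{L+1}\|\Delta W_{L+1}h_L'\|)$.

The alternative is to specify the directions. An update $\Delta V$ has *gradient type* if it is a negative multiple of $\nabla_V\mathcal L$. It has *sign type* if it is a negative multiple of $\operatorname{sign}(\nabla_V\mathcal L)$. The type of each matrix is fixed in advance, and the multiples may be random.

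**Theorem 3.1.** *Fix $k\ge1$ and suppose Condition 3.1 holds.*

*(a) For arbitrary updates, $\|h_l\|=\Theta(1)$ for $0\le l\le L$, and $\|h_{L+1}\|=\mathcal O(1)$. Moreover, $\|\Delta h_l\|=\mathcal O(1)$ for $0\le l\le L+1$, and $\|\epsilon_{l,S}\|=\mathcal O(1/L)$.*

*(b) Under Assumption 3.1, $\|\Delta h_l\|=\Theta(1)$ for $0\le l\le L+1$. For every $S\ne\emptyset$,*
$$\|\epsilon_{l,S}\|=\Theta(1/L),\qquad\Big\|\sum_l\epsilon_{l,S}\Big\|=\Theta(1).$$

*(c) If every update has gradient or sign type, then without Assumption 3.1, $\|\Delta h_l\|=\Theta(1)$ for $0\le l\le L+1$. For each hidden matrix $V$, with constants independent of the choice of $V$,*
$$\|\delta_V\|=\Theta(1/L),\qquad\text{and}\qquad\Big\|\sum_{V\text{ hidden}}\delta_V\Big\|=\Theta(1).$$

*Conversely, let $k\ge2$ and let Assumption 3.1 hold. If $\|h_l\|,\|\Delta h_l\|=\Theta(1)$ for $0\le l\le L$ and all direct terms have norm $\Theta(1/L)$, then the input and hidden parts of Condition 3.1 hold.*

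Parts (a) and (b) and the converse are the result derived in [1]. Part (c) goes beyond it. The proof uses no relation between $n$ and $L$ other than Condition 3.1 itself.

### 3.3 Theoretical Derivation

#### 3.3.1 Stability: Part (a)

Put $\Phi_{s,l}=(I+B_s)\cdots(I+B_{l+1})$, with $\Phi_{l,l}=I$. The basic estimate is
$$\|\Phi_{s,l}\|,\quad\|\Phi_{s,l}^{-1}\|,\quad\|h_s'\|\ =\ \mathcal O(1)\qquad(0\le l\le s\le L).\tag{1}$$

For $k\ge2$, Condition 3.1 gives $\|B_l\|,\|B_l'\|\le\sum_Sp_{l,S}\le K/L$ with $K=\mathcal O(1)$. So each block, before or after the update, multiplies the norm of any vector by a factor in $[1-K/L,\,1+K/L]$. For $L\ge2K$, a product of at most $L$ such factors lies in $[e^{-2K},e^K]$. Since $\|h_0'\|=\mathcal O(1)$, this proves (1). Appendix B proves (1) for $k=1$, and the rest of the argument is common to all $k$.

By (G), $\|h_0\|=\Theta(\alpha_0\|W_0\|)=\Theta(1)$. Hence (1) gives
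$$\|h_l\|=\|\Phi_{l,0}h_0\|=\Theta(1),\qquad\|\Delta h_l\|\le\|h_l\|+\|h_l'\|=\mathcal O(1),$$
and $\|\epsilon_{l,S}\|\le p_{l,S}\|h_{l-1}'\|=\mathcal O(1/L)$. The maps $\alpha_{L+1}W_{L+1}$ and $\alpha_{L+1}W_{L+1}'$ are bounded, so $h_{L+1}$ and $h_{L+1}'$ are bounded too. ∎

#### 3.3.2 Arbitrary Optimizers: Part (b) and the Converse

Part (a) supplies every upper bound. Substituting $\|h_l\|=\Theta(1)$ and the update condition into Assumption 3.1 supplies every lower bound.

For the converse, (G) and alignment give $\alpha_0\|W_0\|=\Theta(\|h_0\|)$ and $\alpha_0\|\Delta W_0\|=\Theta(\|\Delta h_0\|)$. Alignment and $\|\epsilon_{l,S}\|\le p_{l,S}\|h'_{l-1}\|$ give $p_{l,S}=\Theta(\|\epsilon_{l,S}\|)=\Theta(1/L)$ for $S\ne\emptyset$. Finally, by the identity used for $k=2$ in [1],
$$p_{l,\emptyset}=\frac{p_{l,\{1\}}\,p_{l,\{2\}}}{p_{l,\{1,2\}}}=\Theta(1/L).\qquad∎$$

> **Takeaway 1.** For $k\ge2$, the result of [1] follows from the fact that $L$ factors within $\mathcal O(1/L)$ of the identity have a well-conditioned product.

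#### 3.3.3 Removing the Assumption: Part (c)

**Conventions.** Divide each matrix and its update by the norm of that matrix, and absorb the factor into the multiplier. This preserves the features, the numbers $p_{l,S}$, the update types and the independence of the matrices. Now every matrix has norm 1, and $\alpha_l\|\Delta W_l^{(i)}\|=\Theta(1/L)$. The input and output multipliers and update norms are $\Theta(1)$. If $k\ge2$, we also have $\|\Delta W_l^{(i)}\|=p_{l,\{i\}}/p_{l,\emptyset}=\Theta(1)$.

Fix $\rho>0$. We work on an event $E$ of probability at least $1-\rho$ on which Condition 3.1, (1) and part (a) hold with fixed constants. A variable $X$ is *negligible* if $\mathbb E[\mathbf 1_E|X|]\to0$, uniformly over all indices and test vectors involved. An event is *rare* if its indicator is negligible.

**Telescoping.** Let $a_V$ be the vector to which $V$ is applied in the forward pass. By (1), $\|a_V'\|\le C$. Let $y$ be any such vector, and let $J_{y,V}$ be the Jacobian of $y$ with respect to the output of $V$ in the initial network.

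Switch the matrices in forward order. When $V$ is switched, its input is already $a'_V$, while everything after it is unchanged and linear. Therefore
$$\Delta y=\sum_{V\text{ before }y}J_{y,V}\,\Delta V\,a_V'.\tag{2}$$
Give weight $w_V=1$ to $W_0$ and to the matrices of the unfinished branch containing $y$, if there is one. Give weight $w_V=1/L$ to the other matrices in the sum. By (1),
$$\|J_{y,V}\|\|\Delta V\|\le Cw_V,\qquad\sum_Vw_V\le2k.\tag{3}$$
For $y=h_L$, the terms of (2) are the $\delta_V$. Thus $\|\delta_V\|\le C/L$ for hidden $V$.

**Update directions.** Write $J_{h_L,V}=\alpha_VP_V$, where $\alpha_V$ is the multiplier of the layer containing $V$ and
$$P_{W_0}=\Phi_{L,0},\qquad P_{W_l^{(i)}}=\Phi_{L,l}W_l^{(k)}\cdots W_l^{(i+1)}.$$
Let $\chi$ be the unit vector along $\nabla_{h_{L+1}}\mathcal L$. This gradient is nonzero on $E$ because the updates are. Let $g$ be the unit vector along $W_{L+1}^*\chi$. Put $b_V=P_V^*g$ in the body and $b_{W_{L+1}}=\chi$.

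By the chain rule, $\nabla_V\mathcal L$ is a positive multiple of $b_V\otimes a_V$. Hence
$$\Delta V=-\|\Delta V\|\,u_V\otimes v_V,$$
where $u_V,v_V$ are the unit vectors along $b_V,a_V$, or along their entrywise signs. In both cases $v_V$ is a function of the body.

**Claim 3.1.** *There is $c>0$ such that, for $V$ in the body:*

*(i) $\langle v_V,a_V\rangle\ge c$ and $\langle u_V,b_V\rangle\ge c$, outside a rare event;*

*(ii) $\langle z,u_V\rangle$ is negligible whenever $z$ is a function of the body with $\|z\|\le1$.*

*Proof.* We treat the gradient type here and the sign type in Appendix C. The inner products in (i) are then $\|a_V\|$ and $\|b_V\|$. For $V=W_0$, use $\|x\|=\Theta(1)$ and (1).

For $V=W_l^{(i)}$, apply (G) successively to $W_l^{(1)},\dots,W_l^{(i-1)}$, starting from the line through $h_{l-1}$. Next let $R$ be the row space of the readout, which contains $g$. Apply (G) successively to $W_l^{(k)*},\dots,W_l^{(i+1)*}$, starting from $\Phi_{L,l}^*R$. At each step the matrix is independent of the subspace on which it acts. Since $\|h_{l-1}\|$ and $\|\Phi_{L,l}^*g\|$ are bounded below, (i) follows.

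Let $\Pi$ be the orthogonal projection onto $R$, and put $q=P_Vz$. Outside the rare event,
$$|\langle z,u_V\rangle|=\frac{|\langle q,g\rangle|}{\|b_V\|}\le\frac{\|\Pi q\|}{c}.$$
The subspace $R$ is uniformly distributed and independent of the body, so $\mathbb E[\|\Pi q\|^2\mid\text{body}]=(d/n)\|q\|^2$. On $E$ we have $\|q\|\le C$ and $|\langle z,u_V\rangle|\le1$, which gives (ii). ∎

**Alignment survives the step.** Let $z$ be as in (ii), and put $z_V=J_{y,V}^*z/\|J_{y,V}\|$. Each $z_V$ is again a function of the body with norm at most 1. By (2) and (3),
$$|\langle z,\Delta y\rangle|\le C\sum_Vw_V|\langle z_V,u_V\rangle|,\quad\text{which is negligible.}\tag{4}$$
Taking $y=a_V$ and $z=v_V$, and using (i), we obtain
$$\langle u_V,b_V\rangle\ge c,\qquad\langle v_V,a_V'\rangle\ge c/2$$
outside a rare event. Call $V$ *good* if these two inequalities hold.

**Hidden layers.** For a good $V$,
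$$D_V:=-\langle g,\delta_V\rangle=\alpha_V\|\Delta V\|\,\langle u_V,b_V\rangle\langle v_V,a_V'\rangle\ \ge\ \tfrac{c^2}{2}\,\alpha_V\|\Delta V\|.\tag{5}$$
The right side is of order 1 for $W_0$ and of order $1/L$ for hidden $V$. This proves $\|\delta_V\|=\Theta(1/L)$.

Let $N$ count the hidden matrices that are not good. By linearity of expectation, $N/L$ is negligible. Equation (2) shows that $\Phi_{L,s}\Delta h_s$ is the sum of the $\delta_V$ over layers $0,\dots,s$. Pairing with $-g$ gives, simultaneously for all $0\le s\le L$,
$$C\|\Delta h_s\|\ \ge\sum_{V\text{ in layers }0,\dots,s}D_V\ \ge\ D_{W_0}-CN/L.\tag{6}$$
By Markov's inequality and (5), the right side exceeds a positive constant outside a rare event. In the same way,
$$\Big\|\sum_{V\text{ hidden}}\delta_V\Big\|\ge\frac{c(kL-N)-CN}{L}=\Omega(1).$$

**Output layer.** For $V=W_{L+1}$ we have $\Delta h_{L+1}=\alpha_{L+1}(V\Delta h_L+\Delta Vh_L')$. Therefore
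$$-\frac{\langle\chi,\Delta h_{L+1}\rangle}{\alpha_{L+1}}=\|V^*\chi\|\,\langle -g,\Delta h_L\rangle+\|\Delta V\|\langle\chi,u_V\rangle\big(\langle v_V,h_L\rangle+\langle v_V,\Delta h_L\rangle\big).$$
The first term is $\Omega(1)$, by (6) and by (G) with $F=\mathbb R^d$. In the second term, $\langle\chi,u_V\rangle$ and $\langle v_V,h_L\rangle$ are nonnegative, and $\langle v_V,\Delta h_L\rangle$ is negligible by (4). Thus $\|\Delta h_{L+1}\|=\Omega(1)$.

Each lower bound fails with probability at most $\rho+o(1)$, and $\rho$ was arbitrary. The upper bounds come from part (a) and (3). ∎

> **Takeaway 2.** At the first step, the readout is independent of the body, so feature updates are nearly orthogonal to every direction determined by the body. Each update thus stays aligned with its input, and the contributions add along $-g$.

## 4 Consequences for Optimizers

**Update types.** Following [1], set momentum and stabilizing constants to zero, and consider the case without weight decay. Muon, Muon-Kimi, Shampoo and SOAP then move along the polar factor of the gradient. For one example the gradient has rank one, so these updates have gradient type, as does SGD. AdamW and Lion have sign type. Part (c) covers all of them, including hybrids that use different optimizers in different layers.

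**Learning rates.** Take $k\ge2$ and hidden matrices of norm $\Theta(1)$. Condition 3.1 then asks for $\alpha_l=\Theta(1/L)$ and hidden updates of norm $\Theta(1)$. The update directions of Muon, Muon-Kimi and AdamW have norms $\Theta(1)$, $\Theta(\sqrt n)$ and $\Theta(n)$. This recovers the hidden learning rates $\Theta(1)$, $\Theta(n^{-1/2})$ and $\Theta(n^{-1})$ of [1].

**Direct terms.** In the setting of part (c), each first-order direct term has the size $\Theta(1/L)$ asserted in [1]. To see this, let $V=W_l^{(i)}$ and $Q=W_l^{(i-1)}\cdots W_l^{(1)}$. Then $-\langle g,\Phi_{L,l}\epsilon_{l,\{i\}}\rangle$ is the product in (5) with $a_V'$ replaced by $a_V+Q\Delta h_{l-1}$. The lower bound follows from (4) with $z=Q^*v_V$.

The second-order term behaves differently. For $k=2$,
$$\|\epsilon_{l,\{1,2\}}\|\le\frac CL\,\big|\langle v_{W_l^{(2)}},u_{W_l^{(1)}}\rangle\big|.$$
By Claim 3.1(ii), $\sum_l\|\epsilon_{l,\{1,2\}}\|\to0$ in probability, whereas Assumption 3.1 would make this sum $\Theta(1)$. So the assumption fails at the first step of these optimizers, and part (c) cannot be deduced from part (b).

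## 5 Conclusion

We proved the width–depth spectral condition of [1] from one conditioning estimate on the residual stream. For gradient and sign updates, we also proved the required lower bounds from the initialization alone, without constructing a limiting dynamics.

**Limitations and Discussion.** Like the main result of [1], Theorem 3.1 concerns one step of a bias-free linear network on one example. We do not revisit the extensions to biases, nonlinearities, batches and several steps discussed there. Other updates, including Sophia, the Spectral Sphere Optimizer and those with weight decay, are covered by parts (a) and (b), so their lower bounds remain conditional as in [1]. The converse is also conditional on alignment, here as there.

## Appendix A. Additional Related Work

**Spectral arguments.** The observation that a one-example gradient has rank one and is aligned with its input is used in [1, 3]. Chickering et al. [7] derive the $1/L$ multiplier from a short norm recursion under a no-cancellation assumption. Pot et al. [8] treat constrained spectral optimizers under alignment and non-cancellation assumptions. The Lipschitz estimates of [9, 15] are upper bounds of the same kind as those in Section 3.3.1.

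**Lower bounds and limits.** The closest precedents for part (c) are [10] and [11]. Chizat and Netrapalli [10] send the step size to zero first. In that limit $a_V'=a_V$, and the terms in (5) are automatically nonnegative. Estimate (4) is what extends their pairing to a finite step.

Zhang and Hayou [11] treat $k=1$ with gradient descent and identify the limiting output after any fixed number of steps. Chaintron et al. [12] obtain a joint limit for two-layer blocks. Both describe the dynamics in more detail than Theorem 3.1, by longer arguments. The vanishing second-order term in Section 4 parallels the one-step analysis of linear networks of fixed depth in [14].

## Appendix B. One-layer Residual Block

We prove (1) for $k=1$. Singular value bounds of this kind are due to Marion and Chizat [13]. We include a direct proof by stopping and a net argument.

**Initial weights.** The entries of $B_l$ are i.i.d. $\mathcal N(0,\tau_l^2/n)$ for a deterministic $\tau_l$. Considering the first column shows that $\|B_l\|\ge\tau_l/2$ with probability tending to 1. Condition 3.1 therefore forces $\max_l\tau_l^2=\mathcal O(1/L)$. So $[L]$ splits into $M=\mathcal O(1)$ intervals, on each of which $\sum\tau_l^2\le1/400$.

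Fix one interval $(r,r']$ and write $\Psi_s=\Phi_{s,r}$. Let $T$ be the first $s$ in the interval with $\|\Psi_s-I\|>1/2$, or $r'$ if there is none. For Euclidean unit vectors $y,z$,
$$y^\top(\Psi_T-I)z=\sum_{l=r+1}^{r'}\mathbf 1_{\{l\le T\}}\,y^\top B_l\Psi_{l-1}z.$$
Given the earlier blocks, the $l$-th summand is a centered Gaussian of variance at most $9\tau_l^2/(4n)$. By successive conditioning, the moment generating function of the sum is at most $\exp(9\lambda^2/(3200n))$. Chernoff's bound shows that the sum exceeds $1/4$ with probability at most $e^{-50n/9}\le e^{-5n}$.

The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|A\|\le2\max y^\top Az$ over pairs of net points for every $n\times n$ matrix $A$ [17, Sections 4.2 and 4.4]. Hence
$$\Pr\big[\|\Psi_T-I\|>1/2\big]\le81^ne^{-5n}\to0.$$
With probability tending to 1, we thus have $\|\Psi_s\|\le3/2$ and $\|\Psi_s^{-1}\|\le2$ throughout all $M$ intervals. Since $\Phi_{s,l}=\Phi_{s,0}\Phi_{l,0}^{-1}$, both $\Phi_{s,l}$ and its inverse have norm at most $3^M$.

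**Updated features.** Iterating $h_l'=(I+B_l)h_{l-1}'+B_{l,\{1\}}h_{l-1}'$ gives
$$h_s'=\Phi_{s,0}h_0'+\sum_{l=1}^s\Phi_{s,l}B_{l,\{1\}}h_{l-1}'.$$
Therefore $\|h_s'\|\le C+(C/L)\sum_{l<s}\|h_l'\|$. By induction, $\|h_s'\|\le C(1+C/L)^s\le Ce^C$. ∎

## Appendix C. Sign Updates

We prove Claim 3.1 for the sign type, dropping the subscript $V$. Scalar functions act entrywise, and $\mathbf 1$ is the all-ones vector. A sign vector has norm at most 1, so
$$\langle v,a\rangle\ge\langle\mathbf 1,|a|\rangle,\qquad\langle u,b\rangle\ge\langle\mathbf 1,|b|\rangle.$$

**Forward vector.** If $a=x$, then $\langle\mathbf 1,|a|\rangle\ge\|x\|/\sqrt{d_0}$. Otherwise $a$ lies in a space of dimension $\Theta(n)$, and an orthogonal change of basis in that space preserves the joint law of the weights. So $a/\|a\|$ is distributed as a normalized standard Gaussian vector. By the law of large numbers, $\langle\mathbf 1,|a|\rangle\ge\|a\|/2$ outside a rare event. The lower bound on $\|a\|$ from Section 3.3.3 concerns only the initialization, so it applies here too.

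**A Gaussian approximation to the backward vector.** Let $A$ be the standard Gaussian matrix of which the readout is a multiple. Put $t=h_L/\|h_L\|_2$ and $q=\chi/\|\chi\|_2$, taking a fixed unit vector for $q$ if the loss gradient vanishes.

Given the body, $q$ is a function of $At$, which is independent of $A(I-tt^\top)$. With an independent $\gamma\sim\mathcal N(0,1)$, the vector
$$\xi=(I-tt^\top)A^\top q+\gamma t$$
is therefore standard Gaussian and independent of the body.

We have $\|A^\top q-\xi\|\le(\|At\|_2+|\gamma|)/\sqrt n$ and $\|\xi\|\to1$ in probability. Since $g$ is the unit vector along $A^\top q$, it follows that $\|g-\xi\|\to0$ in probability. The convergence also holds in mean square, because $\|g-\xi\|\le1+\|\xi\|$ has bounded fourth moment. Setting $\beta=P^*\xi$, we conclude that $\|b-\beta\|^2$ is negligible.

Let $m=\Theta(n)$ be the dimension of $\beta$. Given the body, $\beta_j$ is a centered Gaussian whose standard deviation is $m/n$ times the Euclidean norm of column $j$ of $P$. Apply (G) successively to the branch factors of $P$, starting from each coordinate axis, and take a union bound over the $m$ axes. Together with (1), this bounds all the standard deviations below by some $c>0$, outside a rare event.

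Let $H$ be the event that these bounds and $\|P\|\le C$ hold. It depends only on the body, and its complement is rare. For a $K$-Lipschitz function $\phi$ and $z$ as in (ii), the map $\xi\mapsto\langle z,\phi(P^*\xi)\rangle$ has Euclidean Lipschitz constant at most $CK/\sqrt n$ on $H$. The Gaussian Poincaré inequality says that a $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$ [18, Section 3.7]. Thus, on $H$,
$$\operatorname{Var}\big(\langle z,\phi(\beta)\rangle\mid\text{body}\big)\le C^2K^2/n.\tag{7}$$

**Proof of (i).** Take $\phi=|\cdot|$ and $z=\mathbf 1$. The conditional mean is at least $c\sqrt{2/\pi}$. By (7) and Chebyshev's inequality, outside a rare event,
$$\langle u,b\rangle\ge\langle\mathbf 1,|\beta|\rangle-\|b-\beta\|\ge c/2.$$

**Proof of (ii).** Fix $\theta>0$, and let $\phi(s)$ be $s/\theta$ clipped to $[-1,1]$. Let $f$ be the fraction of coordinates with $|\beta_j|\le\theta$ or $|b_j-\beta_j|\ge\theta$. The Gaussian density bound and Markov's inequality give
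$$\mathbb E[\mathbf 1_{E\cap H}f]\le C\theta+\theta^{-2}\,\mathbb E[\mathbf 1_E\|b-\beta\|^2]=C\theta+o(1).$$

On every other coordinate, $\operatorname{sign}b_j=\phi(\beta_j)=\pm1$. Hence $\|\operatorname{sign}b-\phi(\beta)\|\le2\sqrt f$ and $1-\|\operatorname{sign}b\|\le f$, so $\|u-\phi(\beta)\|\le3\sqrt f$.

Since $\phi$ is odd, $\langle z,\phi(\beta)\rangle$ has conditional mean zero. By (7), its conditional variance on $H$ tends to zero. Therefore
$$\mathbb E[\mathbf 1_E|\langle z,u\rangle|]\le C\sqrt\theta+o(1),$$
uniformly in $V$ and $z$. Letting $\theta\to0$ proves (ii). ∎
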